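# OPTIMAL KRIGING WITH NON-GAUSSIAN ERRORS: FISHER INFORMATION AND LEVERAGE

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- A Gaussian field with known covariance is observed at $n$ sites with *iid* non-Gaussian errors, possibly skewed, having finite Fisher information and a finite fourth moment. We compare the smallest possible prediction error with the kriging variance whose nugget is the inverse Fisher information. Their ratio tends to one, uniformly over all linear functionals of the field, if and only if the largest leverage tends to zero. No stationarity, smoothness or restriction on rank is needed. For smooth scores, the difference is determined up to constants in finite samples. The moment condition can be dropped if the leverage is $o(1/\log n)$ and the field variances are at most $n$. For reduced rank models with an intercept, under the fourth moment and vanishing leverage conditions, we attain the information bound for every contrast without knowing either the covariance or the error distribution.

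**Key-Words:**

- *geostatistics; robust kriging; skewed errors; infill asymptotics; adaptive estimation.*

## 1. INTRODUCTION

Large spatial datasets are commonly described as a hidden field plus noise. At sites $\mathbf s_1,\dots,\mathbf s_n$ we observe

$$\mathbf Z=\mathbf Y+\boldsymbol\varepsilon, \tag{1.1}$$

where the errors $\varepsilon_j$ are *iid* with distribution $F$ and are independent of the field. In Fixed Rank Kriging (FRK; Cressie and Johannesson [11]),

$$\mathbf Y=\mathbf X\boldsymbol\beta+\mathbf S\boldsymbol\eta, \tag{1.2}$$

where $\mathbf S$ holds $r$ basis functions and $\boldsymbol\eta$ is Gaussian with covariance $\mathbf V$. Any *iid* fine-scale variation is included in $\boldsymbol\varepsilon$.

Jelsema *et al.* [17] proposed robust estimates of the FRK parameters for contaminated or skewed data. Their predictions still come from the linear kriging equations, and they closed by raising two further goals: more efficient fits, and predictions and measures of precision that are themselves robust. We therefore ask how accurate any predictor can be when $F$ is not normal, and how that accuracy can be reached.

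The van Trees inequality (Gill and Levit [12]) gives a lower bound, namely the kriging variance with the error variance replaced by the inverse Fisher information. The difficulty is whether it can be attained. The number of effective parameters grows with $n$, and for rough fields it grows almost as fast as $n$. Let $h$ be the largest diagonal element, or leverage, of the kriging smoother. A nonlinear fit leaves second order terms of size $h$ at each site. For a regional average these must be compared with a standard error of order $n^{-1/2}$. Already for an exponential covariance in the plane, $h$ is of order $n^{-1/3}$.

Several lines of work bear on the question. Hawkins and Cressie [14] proposed editing the data using kriging residuals and then kriging the edited values, which is the scheme we follow. Related methods include the score function filter of Masreliez [21] and the robust Gaussian process of Altamirano *et al.* [1]. Cox [9] and Oh *et al.* [22] showed that robust smoothers behave like linear smoothers of pseudo-data. Their approximation is in a global norm of the fit, which does not control each functional on its own scale. Optimality uniformly over functionals is the standard set by Stein [23] and Kirchner and Bolin [18] for linear predictors. Bevilacqua and Araya [3] study kriging for non-Gaussian fields built from latent Gaussian ones.

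General Gaussian approximations require smoothness. In one dimension, Grama and Nussbaum [13] need a Hölder exponent above $1/2$, and the binned median equivalence of Cai and Zhou [7] needs one above $3/4$. Bernstein–von Mises theorems for functionals impose no-bias conditions (Castillo and Rousseau [8]).

The same obstacle is familiar in regression with $p$ parameters. Huber [15] showed that $h\to0$ is exactly the condition for all least squares contrasts to be asymptotically normal, but he needed $hp^2\to0$ for M-estimates. Yohai and Maronna [25] weakened this to $hp^{3/2}\to0$, and Mammen [20] obtained an expansion under $hn^{1/3}(\log n)^{2/3}\to0$. Results with $p$ proportional to $n$ concern random designs, or single coordinates under additional design conditions (Bean *et al.* [2], Lei *et al.* [19]). Bickel [5] established adaptation to an unknown $F$ for fixed $p$.

We show that, for errors with finite Fisher information and four moments, Huber's least squares condition $h\to0$ is enough for full efficiency. It is also necessary unless $F$ is normal. The reason for sufficiency is that the remainders at different sites have a covariance matrix of norm $O(h)$, whatever the design. Only their means accumulate, and these can be removed to all orders even when $F$ is unknown.

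We first define the predictors (Section 2) and state their properties (Section 3). Examples (Section 4) and concluding remarks (Section 5) follow. The proofs are in the Appendix.

## 2. ROBUST EDITING AND PREDICTION

Let $\mathcal I=\int f'^2/f$ be the Fisher information of $F$, which is infinite unless $F$ has an absolutely continuous density $f$. Define

$$\tau=1/\mathcal I,\qquad \psi=-\tau f'/f,$$

with $\tau=0$ and $\psi=0$ when $\mathcal I=\infty$. Then $\psi(\varepsilon)$ has mean zero and variance $\tau$, and $\tau\le\sigma^2=\operatorname{Var}(\varepsilon)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\circ$ for the entrywise product. Scalar functions act on vectors entrywise.

### 2.1. Known error distribution

Suppose that the field is centered Gaussian, with $\mathbf K=\operatorname{Cov}(\mathbf Y)$, and that $\tau>0$. The target $U$ is any nonzero centered variable that is jointly Gaussian with $\mathbf Y$, the pair being independent of $\boldsymbol\varepsilon$. Examples are the field at a new site and a block average. Kriging with nugget $\tau$ has weights, variance and smoother

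$$\mathbf w=(\mathbf K+\tau\mathbf I)^{-1}\operatorname{Cov}(\mathbf Y,U),\quad v(U)=\operatorname{Var}(U-\mathbf w^\top\mathbf Y)+\tau|\mathbf w|^2,\quad \mathbf H=\mathbf K(\mathbf K+\tau\mathbf I)^{-1}. \tag{2.1}$$

The leverages are $h_j=H_{jj}$, and $h=\max_jh_j$.

Choose a smooth approximation $\psi_0$ of $\psi$ with $E\psi_0'(\varepsilon)=1$. The predictor is

$$\hat U=\mathbf w^\top\big\{\mathbf{HZ}+\psi_0(\mathbf Z-\mathbf{HZ})-E\psi_0(\mathbf Z-\mathbf{HZ})\big\}. \tag{2.2}$$

It requires two kriging steps and a centering vector that does not depend on the data.

### 2.2. Unknown error distribution

Here $\mathbf H$ may be any known symmetric matrix with $\mathbf 0\preceq\mathbf H\preceq\mathbf I$ and $h\le1/2$, such that

$$(\mathbf I-\mathbf H)\mathbf Y\sim\mathcal N(\mathbf 0,\mathbf C),\qquad \mathbf C\preceq\mathbf H,\quad \mathbf C\text{ known}. \tag{2.3}$$

In model (1.2) we take the projection onto the columns of $[\mathbf X,\mathbf S]$. Then $\mathbf C=\mathbf 0$, and $\mathbf V$ is not needed. For a Gaussian field with known covariance we may take $\mathbf H=\mathbf K(\mathbf K+\mathbf I)^{-1}$ and $\mathbf C=\mathbf H-\mathbf H^2$. Put $\bar h=\max(h,1/n)$ and $q=\lceil\log(1/\bar h)\rceil$.

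**Residual stage.** Form the cross-validation residuals $e_j=(\mathbf Z-\mathbf{HZ})_j/(1-h_j)$. They satisfy

$$\mathbf e=\boldsymbol\varepsilon+\boldsymbol\Delta,\qquad \boldsymbol\Delta=\mathbf A\boldsymbol\varepsilon+\mathbf B\mathbf g. \tag{2.4}$$

Here $\mathbf g$ is standard normal, $A_{jj}=0$, $A_{jk}=-H_{jk}/(1-h_j)$ for $k\ne j$, and $\mathbf B=\operatorname{diag}(1-h_j)^{-1}\mathbf C^{1/2}$. For a complex function $\phi$, let

$$N_j(t;\phi)=\phi(t)\Big\{\exp\big(-\tfrac12t^2(\mathbf{BB}^\top)_{jj}\big)\prod_{k\ne j}\phi(A_{jk}t)-1\Big\}.$$

If $\varphi$ is the characteristic function of $F$, then that of $e_j$ is exactly $\varphi(t)+N_j(t;\varphi)$.

**Centering stage.** Let $\Pi_t$ be the projection onto the convex set $D_t=\{z\in\mathbb C:|z|\le1,\ |z-1|\le qt^2\}$. Starting from $\phi_0\equiv1$, iterate for $|t|\le q$

$$\phi_{l+1}(t)=\Pi_t\Big[\frac1n\sum_j\big\{\exp(\mathrm ite_j)-\mathrm ite_j-N_j(t;\phi_l)\big\}\Big]. \tag{2.5}$$

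Let $\hat\varphi$ be the result after $\lceil\log_2n\rceil$ steps.

**Score stage.** We estimate $\psi$ by a variational method, in the manner of Cox [10]. Let $\mathbf b(x)$ list $\cos tx$ and $\sin tx$ for $t\in\{1/q,2/q,\dots,q\}$. Let $\hat{\boldsymbol\Sigma}$ be the empirical covariance of the $\mathbf b(e_j)$, and let $\hat{\boldsymbol\mu}$ be the empirical mean of the derivatives $\mathbf b'(e_j)$. Define

$$\hat{\mathbf c}=\operatorname{argmin}\big\{\mathbf c^\top(\hat{\boldsymbol\Sigma}+q^{-1}\mathbf I)\mathbf c:\ \mathbf c^\top\hat{\boldsymbol\mu}=1\big\}, \tag{2.6}$$

except that $\hat{\mathbf c}=\mathbf 0$ if $|\hat{\boldsymbol\mu}|<1/(4q)$. Write $\hat{\mathbf c}^\top\mathbf b(x)=\operatorname{Re}\sum_t\hat\gamma_t\exp(\mathrm itx)$ and $\hat\tau=\hat{\mathbf c}^\top\hat{\boldsymbol\Sigma}\hat{\mathbf c}$.

**Editing stage.** With $\mathbf J=\mathbf 1\mathbf 1^\top/n$, the edited data are

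$$\tilde{\mathbf Z}=\mathbf Z+(\mathbf I-\mathbf J)(\mathbf u-\mathbf e),\qquad u_j=\operatorname{Re}\sum_t\hat\gamma_t\big\{\exp(\mathrm ite_j)-N_j(t;\hat\varphi)\big\}. \tag{2.7}$$

## 3. FINITE SAMPLE AND ASYMPTOTIC PROPERTIES

We use the following conditions.

1. $(\mathbf Y,U)$ is centered Gaussian with known covariance and is independent of $\boldsymbol\varepsilon$.
2. $F$ has finite Fisher information.
3. $F$ has mean zero and a finite fourth moment.

In limits $F$ is fixed, while the sites, the covariance and the target may change arbitrarily. The smallest mean square error of any predictor, linear or not, is $m(U)=E\operatorname{Var}(U\mid\mathbf Z)$. Its distance from $v(U)$ is governed by the weighted leverage

$$\Lambda(U)=\tau\sum_jw_j^2h_j\ \le\ h\,v(U).$$

**Theorem 3.1.** *Assume conditions 1 and 2. The constants below depend only on their subscripts.*

*(a) We have $m(U)\ge v(U)+c_F\Lambda(U)$, where $c_F\ge0$, and $c_F>0$ unless $F$ is normal.*

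*(b) Assume also condition 3. For each $\delta>0$ there is a $\psi_0$, depending only on $F$ and $\delta$, for which (2.2) satisfies*

$$E(\hat U-U)^2\le(1+\delta)\,v(U)+C_{F,\delta}\Lambda(U).$$

*If $f>0$ and $\psi$ has a bounded second derivative, we may take $\psi_0=\psi$ and $\delta=0$. In that case*

$$c_F\Lambda(U)\le m(U)-v(U)\le C_F\Lambda(U). \tag{3.1}$$

*(c) If $F$ is not normal and condition 3 holds, then*

$$\sup_U\frac{m(U)}{v(U)}\to1\quad\Longleftrightarrow\quad h\to0.$$

*(d) For any square integrable predictor $T(\mathbf Z)$, the Kullback–Leibler divergence satisfies*

$$E\,\mathrm{KL}\big(\mathcal L(U\mid\mathbf Z)\,\big\|\,\mathcal N(T,v(U))\big)\le\frac12\Big\{\frac{E(T-U)^2}{v(U)}-1\Big\}.$$

Part (d) supplies the measure of precision. Whenever $T$ attains $v(U)$ asymptotically, Pinsker's inequality shows that the normal intervals with center $T$ and variance $v(U)$ have the correct limiting coverage conditionally on the data, in probability.

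A slightly smaller leverage removes the need for moments.

**Theorem 3.2.** *Assume conditions 1 and 2. If $n\to\infty$, $h\log n\to0$ and $\max_j\operatorname{Var}(Y_j)\le n$, then $\sup_Um(U)/v(U)\to1$.*

We next allow $F$ to be unknown. The edited data then behave, in all linear combinations, like data with smaller errors.

**Theorem 3.3.** *Assume (2.3) and condition 3, and let $n\to\infty$ and $h\to0$. Then (2.7) satisfies*

$$\tilde{\mathbf Z}=\mathbf Y+(\mathbf I-\mathbf J)\psi(\boldsymbol\varepsilon)+\mathbf J\boldsymbol\varepsilon+\mathbf R,\qquad \sup_{|\mathbf a|=1}E(\mathbf a^\top\mathbf R)^2\to0.$$

The leading error vector is independent of $\mathbf Y$ and has covariance $\tau(\mathbf I-\mathbf J)+\sigma^2\mathbf J$. Only the overall level keeps the original error variance.

**Corollary 3.1.** *Assume condition 3, and let $n\to\infty$ and $h\to0$.*

*(a) In model (1.2), let $\mathbf X$ contain an intercept and let $\mathbf H$ be the projection onto the columns of $[\mathbf X,\mathbf S]$. Uniformly in $\mathbf a$, $\boldsymbol\beta$ and the distribution of $\boldsymbol\eta$,*

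$$E(\mathbf a^\top\mathbf H\tilde{\mathbf Z}-\mathbf a^\top\mathbf Y)^2=\{\tau+o(1)\}\,\mathbf a^\top\mathbf H\mathbf a+(\sigma^2-\tau)\frac{(\mathbf 1^\top\mathbf a)^2}{n}. \tag{3.2}$$

*Every predictor, even one using $F$, has maximum risk over $(\boldsymbol\beta,\mathbf V)$ at least $\tau\,\mathbf a^\top\mathbf H\mathbf a$.*

*(b) Under conditions 1 and 2, edit with the smoother $\mathbf K(\mathbf K+\mathbf I)^{-1}$. Uniformly in $U$,*

$$E(\mathbf w^\top\tilde{\mathbf Z}-U)^2=\{1+o(1)\}\big\{v(U)+(\sigma^2-\tau)(\mathbf 1^\top\mathbf w)^2/n\big\}.$$

*Replacing $\tau$ by $\hat\tau$ in $\mathbf w$ changes the predictor by $o_p(v(U)^{1/2})$.*

The last term in (3.2) vanishes for contrasts, that is, when $\mathbf 1^\top\mathbf a=0$. If $\tau>0$, it is also negligible for predicting $Y_j$ when $nh_j\to\infty$. For balanced designs and a fixed number of covariates, $h\to0$ means $r=o(n)$. Part (a) applies equally to any fixed design linear regression with an intercept.

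## 4. EXAMPLES

### 4.1. Infill sampling

Let the covariance be continuous on a compact domain. Suppose that, for every fixed radius, the smallest number of sites in a ball of that radius about a site tends to infinity. The kriging variance $v(Y_j)=\tau h_j$ is at most the error of a local average, so $h\to0$. Thus Theorem 3.1 gives uniform efficiency for every such field, however rough or nonstationary.

For an explicit constant, take a regular grid on the $d$-dimensional torus and a Matérn field with Fourier variances $\lambda_{\mathbf k}=(1+|\mathbf k|^2)^{-\nu-d/2}$, where $\nu>0$. The eigenvalues of $\mathbf K$ are $n\lambda_{\mathbf k}+O(n^{-2\nu/d})$. A Riemann sum for $v(Y_j)$ and Theorem 3.2 give

$$m(Y_j)\sim(n\mathcal I)^{-2\nu/(2\nu+d)}\int_{\mathbb R^d}\frac{d\mathbf x}{1+|\mathbf x|^{2\nu+d}}$$

for every $F$ with finite information, including the Cauchy. When $\sigma^2<\infty$, linear kriging is worse by the limiting factor $(\sigma^2\mathcal I)^{2\nu/(2\nu+d)}$.

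### 4.2. Contaminated normal and exponential errors

These are the two error models simulated in [17]. For $F=0.9\,\mathcal N(0,1)+0.1\,\mathcal N(0,100)$ we have $\sigma^2=10.9$, while $\mathcal I\ge(\int|f'|)^2=4f(0)^2$ gives $\tau<1.9$. By (3.2), editing asymptotically reduces the least squares error of every contrast by a factor exceeding five. For centered exponential errors $\tau=0$, so the factor tends to infinity.

## 5. CONCLUSIONS AND DISCUSSION

Under conditions 1–3 and small leverage, non-Gaussian errors affect optimal prediction to first order through one number, their Fisher information. The usual kriging variance and normal prediction intervals remain correct once the data have been edited and the nugget has been changed. In the FRK model, efficient prediction of contrasts requires no estimate of $\mathbf V$ and no knowledge of $F$.

The results have limits. The errors are *iid*, so contamination that depends on the field is not covered. Theorems 3.1 and 3.2 average over a Gaussian field with known covariance. Adaptation to $F$ is proved only with four moments, and we have not studied the numerical behavior of (2.5).

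Without moments, some condition beyond $h\to0$ is needed. Take $F=\sum_{k\ge1}2^{-k}\mathcal N(z_k,1)$ with $z_k=2^{k^2}$. Let the field be constant on bins of $M$ sites, with independent $\mathcal N(0,z_k^2)$ levels. A bin whose errors all come from component $k$ can be confused with one whose errors all come from component 1. Hence $m(Y_j)\ge c\,2^{-kM}z_k^2$ for large $k$, which is unbounded although $h\le1/M$. We do not know whether $h\to0$ suffices when $F$ has only a moment of small positive order.

## A. APPENDIX – Proofs

We use the following standard results (see Boucheron *et al.* [6]).

- The Efron–Stein inequality bounds the variance of a function of independent blocks by the sum of its expected conditional variances, taken one block at a time.
- For standard normal $\mathbf g$, the Poincaré inequality states that $\operatorname{Var}\Phi(\mathbf g)\le E|\nabla\Phi|^2$. If $\Phi$ is $L$-Lipschitz, then also $P(|\Phi-E\Phi|>x)\le2\exp(-x^2/2L^2)$.
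- The Gaussian logarithmic Sobolev inequality gives, for a density $p$,
$$\mathrm{KL}(p\,\|\,\mathcal N(T,v))\le\frac v2\int\Big\{\frac{p'(x)}{p(x)}+\frac{x-T}{v}\Big\}^2p(x)\,dx.$$

We also use the characterization $\mathcal I=\sup\{E\rho'(\varepsilon)\}^2/E\rho(\varepsilon)^2$ over compactly supported $C^1$ functions $\rho$, which holds whether or not $\mathcal I$ is finite (Huber [16], Section 4.4). Extend such a $\rho$ periodically with a long period, take a Fejér mean, and normalize. This shows that for every $\delta>0$ there is a trigonometric polynomial $\psi_0$ with

$$E\psi_0(\varepsilon)=0,\qquad E\psi_0'(\varepsilon)=1,\qquad \operatorname{Var}\psi_0(\varepsilon)\le\tau+\delta. \tag{A.1}$$

For any trigonometric polynomial with $E\psi_0'(\varepsilon)=1$, integration by parts gives $E(\psi_0\psi)(\varepsilon)=\tau$. Therefore

$$\operatorname{Var}(\psi_0-\psi)(\varepsilon)=\operatorname{Var}\psi_0(\varepsilon)-\tau. \tag{A.2}$$

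The proof is in five parts. Part 1 bounds the remainders, and Parts 2–5 prove the three theorems and the corollary in order.

### Part 1 of the Proof: the remainders

**Lemma A.1.** *Assume condition 3. Let $\boldsymbol\Delta=\mathbf A\boldsymbol\varepsilon+\mathbf B\mathbf g$, where $\mathbf g$ is standard normal and independent of $\boldsymbol\varepsilon$, and $\|\mathbf A\|,\|\mathbf B\|\le2$. Put $\ell_j=(\mathbf{AA}^\top+\mathbf{BB}^\top)_{jj}$. If $|\chi''|\le M$ and $E\chi'(\varepsilon)=0$, then for every $\mathbf a$,*

$$\operatorname{Var}\Big[\sum_ja_j\{\chi(\varepsilon_j+\Delta_j)-\chi(\varepsilon_j)\}\Big]\le C_FM^2\sum_ja_j^2\ell_j.$$

*Proof.* We may take $\chi$ real and $M=1$. Call the sum $W$, and put $\lambda=\sum_j a_j^2\ell_j$ and $y_j=a_j\chi'(\varepsilon_j+\Delta_j)$. We have $E\Delta_j^2\le C\ell_j$ and $E\Delta_j^4\le C\ell_j^2$. The variables $\chi'(\varepsilon_j)$ are independent and centered, with variance at most $\sigma^2$. Hence, for $\mathbf G=\mathbf A$ or $\mathbf B$,

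$$E|\mathbf G^\top\mathbf y|^2\le2E\big|\mathbf G^\top\{\mathbf a\circ\chi'(\boldsymbol\varepsilon)\}\big|^2+8\sum_ja_j^2E\Delta_j^2\le C\lambda. \tag{A.3}$$

Apply the Efron–Stein inequality to the blocks $\mathbf g,\varepsilon_1,\dots,\varepsilon_n$. Since $\nabla_{\mathbf g}W=\mathbf B^\top\mathbf y$, the block $\mathbf g$ contributes at most $C\lambda$.

For the block $\varepsilon_k$, let a star denote replacement of $\varepsilon_k$ by an independent copy, and put $D=\varepsilon_k-\varepsilon_k^*$. Then $\Delta_j-\Delta_j^*=DA_{jk}$. The function $x\mapsto\chi(x+\Delta_k)-\chi(x)$ is $|\Delta_k|$-Lipschitz. Changing first $\boldsymbol\Delta^*$ to $\boldsymbol\Delta$, and then $\varepsilon_k^*$ to $\varepsilon_k$, gives

$$W=W^*+D(\mathbf A^\top\mathbf y^*)_k+\zeta_k,\qquad |\zeta_k|\le|a_kD\Delta_k|+\tfrac12D^2\sum_j|a_j|A_{jk}^2.$$

The starred quantities are independent of $\varepsilon_k$, and $\mathbf y^*$ has the distribution of $\mathbf y$. This block therefore contributes at most $2\sigma^2E(\mathbf A^\top\mathbf y)_k^2+2E\zeta_k^2$.

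By (A.3), the first terms sum to at most $C\lambda$. So do the second, because $ED^2\Delta_k^2\le C\ell_k$, $ED^4\le C$, and

$$\sum_k\Big(\sum_j|a_j|A_{jk}^2\Big)^2\le\sum_k\Big(\sum_jA_{jk}^2\Big)\Big(\sum_ja_j^2A_{jk}^2\Big)\le4\lambda.\qquad\square$$

### Part 2 of the Proof: Theorem 3.1

Rescale so that $\tau=1$, and write $v=v(U)$ and $\Lambda=\Lambda(U)$. Note that $|\mathbf w|^2\le v$.

**An exact decomposition.** Define

$$L=\mathbf w^\top\{\mathbf Y+\psi(\boldsymbol\varepsilon)\},\qquad G=U-L.$$

Represent $\mathbf Y=\boldsymbol\Gamma\mathbf g$ and $U=\boldsymbol\alpha^\top\mathbf g$ with $\mathbf g$ standard normal, and let $\mathbf x=\boldsymbol\alpha-\boldsymbol\Gamma^\top\mathbf w$. By (2.1), $\boldsymbol\Gamma\mathbf x=\mathbf w$. Also $G=\mathbf x^\top\mathbf g-\mathbf w^\top\psi(\boldsymbol\varepsilon)$. For bounded smooth $\Phi$ with bounded gradient, integration by parts gives

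$$E\{G\,\Phi(\mathbf g,\boldsymbol\varepsilon)\}=E\{\mathbf x^\top\nabla_{\mathbf g}\Phi-\mathbf w^\top\nabla_{\boldsymbol\varepsilon}\Phi\}. \tag{A.4}$$

The right side vanishes when $\Phi$ is a function of $\mathbf Z$, so $E(G\mid\mathbf Z)=0$. Moreover $EG^2=v$ and $E(GL)=\mathbf w^\top\boldsymbol\Gamma\mathbf x-|\mathbf w|^2=0$. Every square integrable predictor $T$ thus satisfies

$$E(U-T)^2=v+E(L-T)^2. \tag{A.5}$$

**Statement (a).** Let $G_j$ be the variable $G$ for the target $Y_j$. Its weights form the $j$th column of $\mathbf H$, and $EG_j^2=h_j$. The variable $G_j^\circ=G_j+h_j\psi(\varepsilon_j)$ is centered and independent of $\varepsilon_j$, with variance at most $h_j$.

Let $\rho$ be a smooth compactly supported function minus its mean under $F$. Put $\rho^\sharp=\rho'-\rho\psi$, which also has mean zero. In the spirit of the higher order bounds of Bhattacharyya [4], consider

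$$Q=\sum_jw_j\{\rho(\varepsilon_j)G_j+h_j\rho'(\varepsilon_j)\}=\sum_jw_j\{\rho(\varepsilon_j)G_j^\circ+h_j\rho^\sharp(\varepsilon_j)\}.$$

Applying (A.4) for $G_j$ to $\rho(\varepsilon_j)$ times a function of $\mathbf Z$ shows that $E(Q\mid\mathbf Z)=0$. Since $L-w_j\psi(\varepsilon_j)$ is independent of $\varepsilon_j$,

$$E(LQ)=\kappa\Lambda,\qquad \kappa=E(\psi\rho^\sharp)(\varepsilon).$$

For $j\ne k$, independence gives

$$E\{\rho(\varepsilon_j)G_j^\circ\,\rho(\varepsilon_k)G_k^\circ\}=H_{jk}^2\{E(\rho\psi)(\varepsilon)\}^2.$$

Now $\sum_{j,k}|w_jw_k|H_{jk}^2\le\sum_jw_j^2(\mathbf H^2)_{jj}\le\Lambda$. It follows that $EQ^2\le C\Lambda$. By the Cauchy–Schwarz inequality, $E(L-T)^2\ge\kappa^2\Lambda/C$ for every $T$. With (A.5), this is the asserted bound.

Suppose that $\kappa=0$ for every choice of $\rho$. Then $f''=f(\psi^2-1)$ in the sense of distributions, so $f'$ is absolutely continuous. On each component of $\{f>0\}$ we obtain $(\log f)''=-1$. Such a function $f$ cannot tend to zero at a finite endpoint. The component is therefore the whole line, and $F$ is normal.

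**Statement (b).** Take $\psi_0$ from (A.1) with $\delta/2$ in place of $\delta$, and put $\chi(x)=\psi_0(x)-x$. We have $\mathbf Z-\mathbf{HZ}=\boldsymbol\varepsilon+\boldsymbol\Delta$, where $\boldsymbol\Delta=(\mathbf I-\mathbf H)\mathbf Y-\mathbf H\boldsymbol\varepsilon$. The Gaussian term has covariance $\mathbf H-\mathbf H^2$, so Lemma A.1 applies with $\ell_j=h_j$. With $W$ as in that lemma for $\mathbf a=\mathbf w$,

$$\hat U-L=\mathbf w^\top(\psi_0-\psi)(\boldsymbol\varepsilon)+W-EW.$$

By (A.2), $E(\hat U-L)^2\le\delta|\mathbf w|^2+C_{F,\delta}\Lambda$, and (A.5) gives the claim. If $f>0$ and $\psi''$ is bounded, integration by parts with a cutoff gives $E\psi'(\varepsilon)=1$. We may then use $\psi_0=\psi$.

**Statement (c).** Sufficiency follows from (a), (b) and $\Lambda\le hv$. For necessity, take $U=Y_j$ with $h_j=h$. Then $v=h$ and $\Lambda\ge h^3$, so $m(U)/v\ge1+c_Fh^2$.

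**Statement (d).** Since $\mathbf x^\top\boldsymbol\alpha=E(GU)=v$, equation (A.4) gives

$$E\{G\,\Phi(U,\mathbf Z)\}=v\,E\,\partial_U\Phi(U,\mathbf Z).$$

Use a countable dense family of test functions of $U$. For almost every $\mathbf Z$, the conditional law of $U$ then has distributional derivative equal to $-E(G\mid U,\mathbf Z)/v$ times that law. Hence it has an absolutely continuous density $p$ with $p'/p=-E(G\mid U,\mathbf Z)/v$.

By the logarithmic Sobolev and Jensen inequalities, the expected divergence is at most $E(U-T-G)^2/(2v)=E(L-T)^2/(2v)$. Now apply (A.5). $\square$

### Part 3 of the Proof: Theorem 3.2

Again rescale so that $\tau=1$. Fix $\delta\in(0,1/2)$; constants in this part may depend on $F$ and $\delta$. Let $[x]_b$ denote $x$ clipped to $[-b,b]$. It suffices to construct a randomized predictor, since its risk is at least $m(U)$.

**A robust pilot.** Draw independent Bernoulli($\delta$) labels $a_j$. From each observation subtract an independent draw from $F$, and add an independent standard normal. This gives $\mathbf Z^*=\mathbf Y+\boldsymbol\varepsilon^*$, where the errors have a symmetric, positive, continuous density. Let $\hat{\mathbf Y}$ solve

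$$\hat{\mathbf Y}=\mathbf K\big(\mathbf a\circ[\mathbf Z^*-\hat{\mathbf Y}]_2\big). \tag{A.6}$$

This is the equation of a penalized Huber fit, so a solution exists. It is unique because clipping is monotone and $\mathbf K\succeq\mathbf 0$.

To study it, define

$$\Psi(x,y)=\big[[x]_3+[y]_1\big]_2+y-[y]_1.$$

This function is jointly odd, nondecreasing in $y$, and 1-Lipschitz in $[x]_3$. It equals $[x+y]_2$ when $|y|\le1$, and it equals $x+y$ when $|x|\le1$. Write $\mathbf Y=\mathbf K^{1/2}\mathbf g$, and let $\boldsymbol\theta$ solve

$$(\mathbf I-\mathbf H)\boldsymbol\theta+\mathbf H^{1/2}\big\{\mathbf a\circ\Psi(\boldsymbol\varepsilon^*,\mathbf H^{1/2}\boldsymbol\theta)\big\}=(\mathbf I-\mathbf H)^{1/2}\mathbf g. \tag{A.7}$$

The left side is the gradient of a strongly convex function, so the solution exists and is unique. Multiply (A.7) by $\mathbf H^{1/2}(\mathbf I-\mathbf H)^{-1}$ and compare with (A.6). Whenever all entries of $\mathbf H^{1/2}\boldsymbol\theta$ lie in $[-1,1]$, we find $\mathbf Y-\hat{\mathbf Y}=\mathbf H^{1/2}\boldsymbol\theta$.

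**Stability of the pilot.** Let $b_j=a_j1\{|\varepsilon_j^*|\le1\}$ and $p=Eb_j>0$. Let $\mathcal G$ be the event

$$\big\|\mathbf H^{1/2}\operatorname{diag}(b_j-p)\mathbf H^{1/2}\big\|\le p/2.$$

The matrix here is a sum of independent centered symmetric matrices of norm at most $h$, and the sum of their expected squares has norm at most $h$. By the matrix Bernstein inequality (Tropp [24]), the norm of such a sum exceeds $x$ with probability at most $2n\exp\{-x^2/(2h+2hx/3)\}$. Hence $P(\mathcal G^c)\le2n\exp(-c/h)$.

On $\mathcal G$, the left side of (A.7) is strongly monotone in $\boldsymbol\theta$ with constant $p/2$, because $\mathbf I-\mathbf H+p\mathbf H\succeq p\mathbf I$.

Write $\varepsilon_j^*$ as the quantile transform of a standard normal $g_j^*$. Then $[\varepsilon_j^*]_3$ is an odd Lipschitz function of $g_j^*$. Fix $\mathbf a$, and regard $\mathcal G$ as a symmetric set of values of $(\mathbf g,(g_j^*)_{a_j=1})$. Subtracting (A.7) at two points shows that $\boldsymbol\theta$ is $C$-Lipschitz on this set. It is odd by uniqueness.

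Kirszbraun's theorem extends a Lipschitz map between Euclidean spaces without increasing its constant. Taking the odd part of an extension gives an odd $C$-Lipschitz map $\boldsymbol\theta^\circ$ that agrees with $\boldsymbol\theta$ on $\mathcal G$. Put $\boldsymbol\Delta=\mathbf H^{1/2}\boldsymbol\theta^\circ$. Given $\mathbf a$, each $\Delta_j$ is centered and $C\sqrt h$-Lipschitz. Gaussian concentration now gives

$$E\Delta_j^2\le Ch,\qquad P(\mathbf Y-\hat{\mathbf Y}\ne\boldsymbol\Delta)\le4n\exp(-c/h). \tag{A.8}$$

Since $h\log n\to0$, this probability is smaller than every power of $1/n$.

**The correction.** Take $\psi_0$ from (A.1), and put $\pi_j=(1-a_j)/(1-\delta)$. Define

$$W=\sum_jw_j\big\{\pi_j\psi_0(\varepsilon_j+\Delta_j)-\pi_j\psi_0(\varepsilon_j)-\Delta_j\big\},$$

$$T=\sum_jw_j\big\{\hat Y_j+\pi_j\psi_0(Z_j-\hat Y_j)\big\}-E(W\mid\mathbf a).$$

Given $\mathbf a$, the errors with $a_j=0$ are independent of $\boldsymbol\Delta$. Therefore $E\operatorname{Var}(W\mid\mathbf a,\boldsymbol\Delta)\le Ch|\mathbf w|^2$.

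Next, the gradient of $E(W\mid\mathbf a,\boldsymbol\Delta)$ with respect to $\boldsymbol\Delta$ has entries

$$y_j=w_j(\pi_j-1)+O(|w_j\Delta_j|).$$

Its gradient in the underlying normal variables thus has norm at most $C|\mathbf H^{1/2}\mathbf y|$. The $\pi_j-1$ are independent and centered, so $E|\mathbf H^{1/2}\mathbf y|^2\le Ch|\mathbf w|^2$. With the Poincaré inequality, we conclude that $E\operatorname{Var}(W\mid\mathbf a)\le Chv$.

Outside the exceptional event in (A.8), $T$ equals

$$T^\circ=\mathbf w^\top\{\mathbf Y+\boldsymbol\pi\circ\psi_0(\boldsymbol\varepsilon)\}+W-E(W\mid\mathbf a).$$

The variables $\pi_j\psi_0(\varepsilon_j)-\psi(\varepsilon_j)$ are independent and centered, with variance at most $4\delta$. Writing $\|\cdot\|_2$ for the $L^2$ norm and using $\|U-L\|_2=\sqrt v$, we obtain

$$\|T^\circ-U\|_2\le\big(1+2\sqrt\delta+C\sqrt h\big)\sqrt v.$$

Finally, let $s^2=\operatorname{Var}(U)$. In the notation of Part 2, $v=\boldsymbol\alpha^\top(\mathbf I+\boldsymbol\Gamma^\top\boldsymbol\Gamma)^{-1}\boldsymbol\alpha$, so $s^2\le(1+\|\mathbf K\|)v\le Cn^2v$. Also

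$$\big|[T]_{ns}-U\big|\le|T^\circ-U|+(|U|-ns)_++2ns\,1\{T\ne T^\circ\}.$$

The last two terms have $L^2$ norm $o(\sqrt v)$, uniformly in $U$. Let $n\to\infty$ and then $\delta\to0$. Since $m(U)\ge v$, the theorem follows. $\square$

### Part 4 of the Proof: Theorem 3.3

In this part, $\lesssim$ hides a constant depending on $F$ times a fixed power of $q$. A quantity that is $\lesssim\bar h^c$ for some $c>0$ therefore tends to zero. The matrices in (2.4) satisfy

$$\|\mathbf A\|,\|\mathbf B\|\le2,\qquad |A_{jk}|\le2h\le1,\qquad \ell_j\le8h.$$

Put $\chi_t(x)=\exp(\mathrm itx)-\mathrm it\varphi(t)x$. Then $E\chi_t'(\varepsilon)=0$ and $|\chi_t''|\le t^2$, so Lemma A.1 applies.

**The centering.** We have $\exp(\mathrm itx)-\mathrm itx=\chi_t(x)+\mathrm it\{\varphi(t)-1\}x$. Here $\operatorname{Var}\chi_t(\varepsilon)\le Ct^4$ and $|t\{\varphi(t)-1\}|\le Ct^2$. Also $\operatorname{Var}(n^{-1}\sum_j e_j)\le C/n$. Together with Lemma A.1, these give

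$$\operatorname{Var}\Big[\frac1n\sum_j\{\exp(\mathrm ite_j)-\mathrm ite_j\}\Big]\le\frac{Ct^4}{n}. \tag{A.9}$$

The average in (A.9) has mean $\varphi(t)+n^{-1}\sum_jN_j(t;\varphi)$.

For a random function $\phi$ with $\phi(t)\in D_t$, define

$$\mathcal E(\phi)=\sup_{0<|t|\le q}t^{-2}\|\phi(t)-\varphi(t)\|_2.$$

For large $q$ we also have $\varphi(t)\in D_t$. Two products of numbers in the unit disc differ by at most the sum of the differences of their factors. The braces in $N_j(t;\phi)$ are therefore bounded by $8qht^2$, and they differ from those in $N_j(t;\varphi)$ by at most $\sum_k|(\phi-\varphi)(A_{jk}t)|$. By Minkowski's inequality,

$$\|N_j(t;\phi)-N_j(t;\varphi)\|_2\le16q^3h\,t^2\,\mathcal E(\phi). \tag{A.10}$$

Since $\Pi_t$ is 1-Lipschitz, (A.9) and (A.10) yield

$$\mathcal E(\phi_{l+1})\le Cn^{-1/2}+16q^3h\,\mathcal E(\phi_l).$$

Eventually $16q^3h\le1/2$, and $\mathcal E(\phi_0)\le\sigma^2/2$. Hence $\mathcal E(\hat\varphi)\le Cn^{-1/2}$. A second use of (A.10) gives

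$$\sum_jE|N_j(t;\hat\varphi)-N_j(t;\varphi)|^2\lesssim h^2. \tag{A.11}$$

The mean of $\chi_t(e_j)-\chi_t(\varepsilon_j)$ is $N_j(t;\varphi)$. By Lemma A.1 and (A.11), for $|t|\le q$ and every $\mathbf a$,

$$\exp(\mathrm ite_j)-N_j(t;\hat\varphi)=\exp(\mathrm it\varepsilon_j)+\mathrm it\varphi(t)\Delta_j+R_j(t),\qquad E|\mathbf a^\top\mathbf R(t)|^2\lesssim h|\mathbf a|^2. \tag{A.12}$$

**The score.** Let $\mathbf c$ solve (2.6) with the population values $\boldsymbol\Sigma=\operatorname{Cov}\mathbf b(\varepsilon)$ and $\boldsymbol\mu=E\mathbf b'(\varepsilon)$. Write

$$\psi_q(x)=\mathbf c^\top\mathbf b(x)=\operatorname{Re}\sum_t\gamma_t\exp(\mathrm itx).$$

The constraint says that $E\psi_q'(\varepsilon)=\operatorname{Re}\sum_t\gamma_t\,\mathrm it\varphi(t)=1$.

Take any fixed polynomial from (A.1), drop its constant term, round its frequencies to the grid, and rescale it to meet the constraint. As $q\to\infty$, its variance converges to the original variance and its ridge penalty tends to zero. Thus $\limsup\operatorname{Var}\psi_q(\varepsilon)\le\tau$. By (A.2),

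$$\operatorname{Var}\psi_q(\varepsilon)\to\tau,\qquad \operatorname{Var}(\psi_q-\psi)(\varepsilon)\to0. \tag{A.13}$$

The coordinate $q^{-1}E\cos(\varepsilon/q)$ shows that $|\boldsymbol\mu|\ge1/(2q)$ for large $q$. With $\boldsymbol\Omega=\boldsymbol\Sigma+q^{-1}\mathbf I$, we have

$$\mathbf c=\boldsymbol\Omega^{-1}\boldsymbol\mu\big/(\boldsymbol\mu^\top\boldsymbol\Omega^{-1}\boldsymbol\mu),$$

and similarly for $\hat{\mathbf c}$ when $|\hat{\boldsymbol\mu}|\ge1/(4q)$. In the remaining case $|\hat{\boldsymbol\mu}-\boldsymbol\mu|\ge1/(4q)$. In both cases,

$$|\mathbf c|+|\hat{\mathbf c}|\lesssim1,\qquad |\hat{\mathbf c}-\mathbf c|\lesssim\|\hat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|+|\hat{\boldsymbol\mu}-\boldsymbol\mu|.$$

The entries of $\mathbf b$ and $\mathbf b'$ are bounded and Lipschitz with constants $\lesssim1$, and $E\Delta_j^2\le Ch$. Comparing empirical moments of $\mathbf e$ with those of $\boldsymbol\varepsilon$ shows that the right side has second moment $\lesssim\bar h$. Consequently,

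$$E|\hat{\mathbf c}-\mathbf c|^4\lesssim\bar h,\qquad \hat\tau\xrightarrow{P}\tau. \tag{A.14}$$

**The edited data.** Let $|\mathbf a|\le1$ and $\mathbf 1^\top\mathbf a=0$. Multiply (A.12) by $\hat\gamma_t$, sum over $t$, and use the constraint on $\gamma_t$. This gives

$$\mathbf a^\top\{\mathbf u-\psi_q(\boldsymbol\varepsilon)-\boldsymbol\Delta\}=\operatorname{Re}\sum_t\Big[(\hat\gamma_t-\gamma_t)\,\mathbf a^\top\{\exp(\mathrm it\boldsymbol\varepsilon)+\mathrm it\varphi(t)\boldsymbol\Delta\}+\hat\gamma_t\,\mathbf a^\top\mathbf R(t)\Big].$$

Because $\mathbf 1^\top\mathbf a=0$, the term $\mathbf a^\top\exp(\mathrm it\boldsymbol\varepsilon)$ can be written as a sum of independent centered variables, as can $\mathbf a^\top\boldsymbol\Delta$. Both have fourth moments at most $C$. By (A.12), (A.14) and the Cauchy–Schwarz inequality, the display has $L^2$ norm $\lesssim\bar h^{1/4}$. By (A.13), $\psi_q$ may be replaced by $\psi$ with an error that is $o(1)$ uniformly in $\mathbf a$.

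Finally, (2.4) and (2.7) show that the remainder in the theorem is

$$\mathbf R=(\mathbf I-\mathbf J)\{\mathbf u-\psi(\boldsymbol\varepsilon)-\boldsymbol\Delta\}.$$

This proves the result. $\square$

### Part 5 of the Proof: Corollary 3.1

In (a), $\mathbf{HY}=\mathbf Y$ and $\mathbf{HJ}=\mathbf J$. Applying Theorem 3.3 to the weights $\mathbf{Ha}$ gives (3.2). The result is uniform because $\tilde{\mathbf Z}-\mathbf Y$ depends only on $\boldsymbol\varepsilon$.

The lower bound is trivial if $\tau=0$. Otherwise, take $\mathbf V=\lambda\mathbf I$ and average the risk over $\boldsymbol\beta\sim\mathcal N(\mathbf 0,\lambda\mathbf I)$, so that $\mathbf K=\lambda(\mathbf{XX}^\top+\mathbf{SS}^\top)$. By Theorem 3.1(a), the average risk is at least $\tau\,\mathbf a^\top\mathbf K(\mathbf K+\tau\mathbf I)^{-1}\mathbf a$. This tends to $\tau\,\mathbf a^\top\mathbf H\mathbf a$ as $\lambda\to\infty$.

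In (b), the leverages for the nuggets $1$ and $\tau$ differ by a bounded factor. The risk formula then follows from Theorem 3.3 and $\tau|\mathbf w|^2\le v(U)$.

For the last claim, let $\mathbf w(t)$ be the kriging weights with nugget $t$. Their derivative in $t$ is $-(\mathbf K+t\mathbf I)^{-1}\mathbf w(t)$, and Theorem 3.3 gives $E\tilde{\mathbf Z}\tilde{\mathbf Z}^\top\preceq C(\mathbf K+\tau\mathbf I)$. On $[\tau/2,2\tau]$, the derivative of $\mathbf w(t)^\top\tilde{\mathbf Z}$ therefore has $L^2$ norm at most $Cv(U)^{1/2}$. Integrating, for $\delta\le\tau/2$,

$$\Big\|\sup_{|t-\tau|\le\delta}\big|\{\mathbf w(t)-\mathbf w(\tau)\}^\top\tilde{\mathbf Z}\big|\Big\|_2\le C\delta\,v(U)^{1/2}.$$

The claim follows from the consistency of $\hat\tau$ in (A.14). $\square$
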